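# The Worst-Case Quantization Loss of Binary Linear Codes on the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of the binary-input additive white Gaussian noise channel is quantized with $r$ thresholds, as in $r$ reads of a flash page, and is decoded by maximum likelihood. We ask by what factor the signal-to-noise ratio (SNR) must be raised so that every binary linear code, of any length and rate, has at most twice its unquantized block error probability. The thresholds may depend on the SNR but not on the code. As $r\to\infty$, the least such factor is $1+(\sqrt3\pi/2+o(1))/r^2$ at each fixed SNR, and its supremum over the SNR is $1+(\pi^2+o(1))/r^2$. For some absolute constant $c_0$, the factor $1+c_0/r^2$ prevents any increase in error probability, for every $r$ and every SNR. If nonlinear codes are admitted, the supremum is at least $(1+1/r)^2$.

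## I. Introduction

Reads of a flash memory are costly, so its decoder sees a coarsely quantized channel. With this application in mind, Philosof, Doubchak, Berman and Erez [1] extended Poltyrev's bound [2] to binary memoryless symmetric (BMS) channels with finitely many outputs. Their bound requires the weight spectrum of the code, and its full form sums over a set of types that grows rapidly with the number of reads. Behind it lies a more basic question: how much can a given code lose when only $r$ reads are available?

Quantizers are usually assessed through a proxy, such as the cutoff rate [3], [4] or the mutual information [5], [6]. High-resolution theory shows that such single-letter quantities lose an amount of order $r^{-2}$ at a fixed SNR [7], [8]. This says nothing directly about a prescribed code.

The known guarantees that hold for every code do not settle the question. The Gaussian channel is not degraded from any quantized Gaussian channel, since the latter has a bounded likelihood ratio. The less noisy and more capable orders [9], [10] also cover nonlinear codes, for which we show that a loss of order $1/r$ is unavoidable. The closest result is due to Hassani, Kudekar, Mondelli and Urbanke [11], who place the error probability of every linear code between its values on two erasure channels. This yields a finite loss at each SNR, but one that does not vanish as $r\to\infty$ and is unbounded at low SNR.

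Here the worst-case loss over all binary linear codes is determined to leading order in $r$, for the Gaussian channel and maximum-likelihood (ML) decoding. When a factor of two in error probability is tolerated, the relative SNR loss is asymptotic to $(\sqrt3\pi/2)r^{-2}$ at a fixed SNR and to $\pi^2r^{-2}$ at the worst SNR (Theorem 1). Without that tolerance it is still $O(r^{-2})$, uniformly in the SNR (Theorem 2). Linearity is essential (Theorem 3).

The lower bounds come from repetition codes. The main work is to show that no linear code is worse. To do so, we replace the quantized channel by a slightly worse channel with a unimodality property, and compare the latter with the Gaussian channel by means of Prékopa's theorem [12].

### A. Notation and Preliminaries

A code is a set $\mathcal C\subseteq\{\pm1\}^n$. It is linear if it is a group under coordinatewise multiplication. Its ML block error probability on a memoryless channel $W$, with equiprobable codewords, is denoted by $P_e(\mathcal C,W)$.

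Let $\phi$ be the standard normal density and $\Psi(b)=\int_0^b\phi$. On $[0,\infty)$ the function $\Psi$ is concave, and $\min\{b,1\}\le3\Psi(b)$.

The channel $G_s$ maps $x\in\{\pm1\}$ to $\sqrt s\,x$ plus standard normal noise. A *quantization* of $G_s$ reports which of the intervals (cells) cut out by a finite set of thresholds contains the output. The probabilities of a cell $J$ under the inputs $\pm1$ are written $P_\pm(J)$.

**Definition.** The loss $\Lambda_r(s)$ is the infimum of those $\rho\ge1$ for which some quantization $Q$ of $G_{\rho s}$, with at most $r$ thresholds, satisfies
$$P_e(\mathcal C,Q)\le2P_e(\mathcal C,G_s)\quad\text{for every linear code }\mathcal C. \tag{1}$$
The loss $\Lambda_r^*(s)$ is defined in the same way, with the factor $2$ replaced by $1$.

We describe BMS channels by their log-likelihood ratios [13, Ch. 4]. Up to equivalence, a BMS channel $W$ is an even measure $\mu_W$ on $\mathbb R$ with $\int\cosh h\,d\mu_W\le1$. On input $x$, the output $h$ has law $e^{xh}\mu_W(dh)$, and with the remaining probability $x$ is revealed. Put
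$$g_W(v)=\int e^{-|h-v|}\,\mu_W(dh),\qquad k_W(v)=\int\operatorname{sech}(h-v)\,\mu_W(dh).$$
Since $\operatorname{sech}-\operatorname{sech}''=2\operatorname{sech}^3$, we have $k_W=g_W*\operatorname{sech}^3$.

A discrete output $J$ corresponds to an atom of mass $\sqrt{P_+(J)P_-(J)}$ at $\frac12\ln(P_+(J)/P_-(J))$. Its contributions to $g_W(v)$ and $k_W(v)$ are
$$\min\{e^{-v}P_+(J),\,e^vP_-(J)\}\quad\text{and}\quad\frac2{e^v/P_+(J)+e^{-v}/P_-(J)}. \tag{2}$$
Both are nondecreasing in $P_+(J)$ and in $P_-(J)$.

For $W=G_s$ we write $\mu_s$ and $g_s$. The measure $\mu_s$ has density $e^{-s/2}\phi(h/\sqrt s)/\sqrt s$. Hence $\partial_s\mu_s=\frac12(\mu_s''-\mu_s)$ and $\partial_sg_s=-\mu_s$. For $0<s\le a^2$ and $b>0$, it follows that
$$\int_0^{ab}(g_s-g_{a^2})=\int_s^{a^2}e^{-\tau/2}\Psi(ab/\sqrt\tau)\,d\tau\ge(a^2-s)e^{-a^2/2}\Psi(b). \tag{3}$$

## II. Revisiting Known Channel Comparisons

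The first lemma is classical. Its hypotheses are degradation and the less noisy order [9], [10], and the factor two is that of Cover and Hart [14].

**Lemma 1.** *Let $W,V$ be BMS channels and let $\mathcal C$ be any code.*

*(a) If $g_W\le g_V$, then $P_e(\mathcal C,W)\le P_e(\mathcal C,V)$.*

*(b) If $k_W\le k_V$, then $P_e(\mathcal C,W)\le2P_e(\mathcal C,V)$.*

*Proof.* Change the channel in one coordinate at a time, say the last. Let $q_x$ be the likelihood of the other outputs given the codeword $x$, and let $p_\pm=\max\{q_x:x_n=\pm1\}$. Then
$$|\mathcal C|(1-P_e)=\int\Big[p_++p_--\sqrt{p_+p_-}\;g_W\Big(\tfrac12\ln\frac{p_+}{p_-}\Big)\Big], \tag{4}$$
where the integral is over the other outputs, and the last term is zero if $p_+p_-=0$. This proves (a).

For (b), consider the decoder that samples from the posterior. Its error probability lies between $P_e$ and $2P_e$, since $1-\sum_x\pi_x^2\le2(1-\max_x\pi_x)$ for a probability vector $\pi$. Let $q_\pm=\sum_{x_n=\pm1}q_x$. Given the other outputs, a word with $x_n=1$ contributes
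$$\frac{q_x^2}{|\mathcal C|\,q_+}\Big[1-\tfrac12\sqrt{q_-/q_+}\;k_W\Big(\tfrac12\ln\frac{q_-}{q_+}\Big)\Big]$$
to the success probability of this decoder, and symmetrically for $x_n=-1$. Replacing $W$ by $V$ cannot increase these terms. ∎

For $0<\lambda\le1$, let $W_\lambda$ be the channel whose measure is the image of $\mu_W$ under $h\mapsto\lambda h$. On $W_\lambda$, a discrete output $J$ has probabilities
$$P_\pm(J)^{(1+\lambda)/2}P_\mp(J)^{(1-\lambda)/2}, \tag{5}$$
and otherwise the input is revealed.

**Lemma 2 (Hassani, Kudekar, Mondelli and Urbanke).** *If $W$ is a BMS channel with finitely many outputs and $\mathcal C$ is linear, then $P_e(\mathcal C,W)\le P_e(\mathcal C,W_\lambda)$.*

This is the monotonicity along the path of [11, Lemmas 1 and 2], with $\lambda=e^{-t}$ and the Rényi order tending to infinity. It is proved there for independent binary symmetric channels with arbitrary crossover probabilities. The form above follows by conditioning on the reliabilities $|h_i|$.

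## III. Comparison of Unimodal Channels

Call an even measure *unimodal* if, apart from a possible atom at zero, it has a density that is nonincreasing in $|h|$. Equivalently, it is a mixture of $\delta_0$ and the measures $L_b$, where $L_b$ is Lebesgue measure on $[-b,b]$. A BMS channel is unimodal if its measure is. Thus $G_s$ is unimodal.

**Lemma 3.** *Let $W,V$ be unimodal BMS channels with*
$$\int_0^bg_W\le\int_0^bg_V\quad\text{for all }b>0. \tag{6}$$
*Then $P_e(\mathcal C,W)\le P_e(\mathcal C,V)$ for every linear code $\mathcal C$. Condition (6) holds in particular if $\mu_W([-b,b])\le\mu_V([-b,b])$ for all $b>0$.*

*Proof.* As in Lemma 1, we change the last coordinate, while the others use unimodal measures $\mu_1,\dots,\mu_{n-1}$. Conditioning on the revealed symbols among the others leaves a coset of a shortened code, which by symmetry is equivalent to that linear code. So we may assume that none of them is revealed.

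We may also assume that $x_n$ is not constant on $\mathcal C$. Let $\mathcal C_\pm=\{x:(x,\pm1)\in\mathcal C\}$. Then $\mathcal C_+$ is a group and $\mathcal C_-$ is one of its cosets. For $h\in\mathbb R^{n-1}$ put
$$M_\pm(h)=\max_{x\in\mathcal C_\pm}\langle x,h\rangle,\qquad D=\tfrac12(M_+-M_-).$$
By (4), we must show that
$$\int e^{(M_++M_-)/2}\,(g_V-g_W)(D)\prod_j\mu_j(dh_j)\ge0. \tag{7}$$
The left side is linear in each $\mu_j$ and its integrand is continuous, so it suffices to take $\mu_j=L_{b_j}$.

Let $\nu$ be the image of the measure $e^{(M_++M_-)/2}\prod_j\mu_j$ under $D$. We claim that $\nu$ is even and unimodal. Then (7) follows from (6), which also gives $g_W(0)\le g_V(0)$.

If $\mathcal C_+=\mathcal C_-$, then $D=0$ and the claim holds. Otherwise, partition $\mathbb R^{n-1}$ according to the two maximizers, which are unique almost everywhere. Multiplying $h$ by the first maximizer, we reduce each piece to one whose maximizers are $\mathbf 1$ and some $c\in\mathcal C_-$. Since $\mathcal C_-=c\,\mathcal C_+$, this piece is
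$$\{h:h\in K,\ ch\in K\},\qquad K=\{h:\langle\mathbf1,h\rangle\ge\langle x,h\rangle\text{ for all }x\in\mathcal C_+\}.$$
It is convex and invariant under $h\mapsto ch$. On it,
$$D=\sum_{j:c_j=-1}h_j,\qquad\tfrac12(M_++M_-)=\sum_{j:c_j=1}h_j.$$
So the measure on the piece has a log-concave density and is invariant under $h\mapsto ch$, a map that negates $D$. By Prékopa's theorem [12], marginals of log-concave densities are log-concave. The image of the piece under $D$ therefore has an even log-concave density, and is unimodal. Summing over the pieces proves the claim.

For the last assertion, write $\int_{-b}^bg_W=\int\Gamma_b\,d\mu_W$, where
$$\Gamma_b(h)=\begin{cases}2-2e^{-b}\cosh h,&|h|\le b,\\2e^{-|h|}\sinh b,&|h|\ge b.\end{cases} \tag{8}$$
This function is positive and decreasing in $|h|$. ∎

## IV. The Quantization Loss of Linear Codes

Let $\kappa_0=\sqrt3\pi/2$, the Panter–Dite constant of the normal law [7].

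**Theorem 1 (Worst-case loss).** *As $r\to\infty$,*
$$\sup_{s>0}\Lambda_r(s)=1+\frac{\pi^2+o(1)}{r^2}.$$
*Moreover, for any positive sequence $s=s_r$,*
$$r^2\big(\Lambda_r(s)-1\big)\longrightarrow\begin{cases}\kappa_0&\text{if }s/r^2\to0,\\ \pi^2&\text{if }s/r^2\to\infty.\end{cases}$$

The proof occupies this section. Throughout, $a^2$ is the SNR of the quantized channel and $r\to\infty$, possibly along a subsequence. All $o(1)$ terms are uniform in the cell and in the parameter $b$.

### A. Lower Bounds from Repetition Codes

Suppose that (1) holds with $a^2=\rho s$ and $\rho\le1+\kappa/r^2$, for a fixed $\kappa>0$. Then $a^2-s\le u:=\kappa a^2/r^2$.

The error exponent of long repetition codes is the Chernoff information [15, Sec. 11.9], which equals $s/2$ on $G_s$. So for some $\alpha\in[0,1]$, with $\bar\alpha=1-\alpha$,
$$\sum_JP_+(J)^\alpha P_-(J)^{\bar\alpha}\le e^{-s/2}.$$
Move the origin to $(2\alpha-1)a$ and put $\sigma=2\alpha\bar\alpha\le\frac12$. The left side becomes $e^{-\sigma a^2}\sum_JI_J$, where
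$$I_J=\Big(\int_Je^{2\bar\alpha at}\phi(t)\,dt\Big)^{\alpha}\Big(\int_Je^{-2\alpha at}\phi(t)\,dt\Big)^{\bar\alpha}.$$
By Hölder's inequality, $I_J\ge\int_J\phi$, and splitting a cell does not increase $\sum_JI_J$. Hence $\sigma a^2\ge s/2$, so that $\sigma\to\frac12$, and every refinement of the quantizer satisfies
$$\sum_JI_J\le e^{u/2}. \tag{9}$$

*The case $a/r\to0$.* This is the usual high-resolution argument [7], [8]. Fix $K$. Add $o(r)$ thresholds, including $\pm K$, so that the cells in $[-K,K]$ satisfy $(1+a)|J|=o(1)$.

On such a cell, all the tilted laws involved have variance $(1+o(1))|J|^2/12$. In the Taylor expansion of $\ln I_J$ the linear terms cancel, which gives
$$I_J=\Big(1+(1+o(1))\frac{a^2|J|^2}{24}\Big)\int_J\phi .$$
Choose $t_J\in J$. Since $u\to0$, inequality (9) and Hölder's inequality yield
$$(1+o(1))\,u\ge\frac{a^2}{12}\sum_{J\subseteq[-K,K]}\phi(t_J)|J|^3\ge(1-o(1))\frac{a^2}{12r^2}\Big(\int_{-K}^K\phi^{1/3}\Big)^3.$$
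Letting $K\to\infty$ gives $\kappa\ge\kappa_0$.

*The case $a/r\to\infty$.* Now $u\to\infty$. Fix $K,M,\epsilon>0$. Add at most $2Kr/(M\sqrt\kappa)+2$ thresholds so that $[-K\sqrt u,K\sqrt u]$ is a union of cells of width at most $Mu/a=o(\sqrt u)$. For such a cell let $m_J=\max_{t\in J}t^2$, and call it *wide* if
$$2\sigma a|J|\ge(1+\epsilon)u+m_J.$$
For a wide cell, restrict each integral in $I_J$ to the end interval of length $1/a$ on which its exponential is largest. This gives
$$I_J\ge\frac{e^{\sigma a|J|-m_J/2}}{7a}\ge\frac{e^{(1+\epsilon)u/2}}{7a}.$$
By (9), the wide cells have total length at most $7Mue^{-\epsilon u/2}=o(1)$. They therefore contribute $o(r)$ to $\int a(u+t^2)^{-1}dt$. Each other cell in the interval contributes at most $1+\epsilon+o(1)$. Summing,
$$\frac{2r\arctan K}{\sqrt\kappa}\le(1+\epsilon+o(1))\,r\Big(1+\frac{2K}{M\sqrt\kappa}\Big).$$
Letting $M\to\infty$, $\epsilon\to0$ and then $K\to\infty$ gives $\kappa\ge\pi^2$.

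### B. A Quantizer for SNR of Smaller Order than $r^2$

**Lemma 4.** *Fix $\epsilon>0$ and let $a/r\to0$. There are quantizations $Q$ of $G_{a^2}$ with at most $(1+o(1))r$ thresholds such that, for large $r$, (1) holds whenever*
$$0<s\le a^2\big(1-(1+\epsilon)\kappa_0/r^2\big).$$
*If $1+\epsilon$ is replaced by $3+\epsilon$, then (1) holds with factor $1$.*

*Proof.* We construct a unimodal channel $U$ that lies between $Q$ and $G_s$. Write $\mu=\mu_{a^2}$ and $g=g_{a^2}$, and put
$$\theta=\frac{1+a}r\to0,\qquad y_0=\sqrt{3\ln(1/\theta)},\qquad\Delta(y)=\sqrt{6\pi}\,e^{y^2/6}.$$
Note that $\int1/\Delta=1$ and $\int\phi\Delta^2=12\kappa_0$.

*Step 1: the thresholds.* Take the points $y\in[-y_0,y_0]$ with $r\int_0^y1/\Delta\in\mathbb Z$, the points $\pm y_0$, and the points $\pm r/j$ for integers $1\le j\le r/y_0$. There are at most $r+3+2r/y_0$ of them.

Call a cell *central* if it lies in $[-y_0,y_0]$. A central cell has $(1+a)|J|=O(\sqrt\theta)$. Thus $\phi$ and $\Delta$ are constant on it up to a factor $1+o(1)$, and $|J|\le(1+o(1))\Delta(y)/r$ for $y\in J$.

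By (2), $g_Q-g=\sum_Je_J$, where
$$e_J(v)=\min\{e^{-v}P_+(J),e^vP_-(J)\}-\int_{aJ}e^{-|h-v|}\mu(dh).$$
This function is nonnegative and vanishes outside $aJ$. Let $T,T'$ be independent standard normal variables conditioned to lie in $J$. Then $P_+(J)P_-(J)=\mu(aJ)^2\,\mathbb E\cosh(a(T-T'))$, so on central cells
$$\int e_J=2\Big(\sqrt{P_+(J)P_-(J)}-\mu(aJ)\Big)=(1+o(1))\frac{a^2|J|^2}{12}\mu(aJ). \tag{10}$$
Also, $e_J(v)$ is at most the $\mu$-integral of $2\sinh|h-v|$ between $v$ and either endpoint of $aJ$. Taking the nearer endpoint gives, on central cells,
$$e_J(v)\le(1+o(1))\frac{a^2|J|^2}4\,\mu(v). \tag{11}$$

*Step 2: the tails.* For an even measure $m$ and $v\ge0$, let $H_m(v)=\int_{h>v}(e^h-e^{2v-h})\,m(dh)$. This is nonincreasing in $v$, and
$$e^vg_m(v)=\int\cosh h\,dm-H_m(v),\qquad H_{L_b}(v)=e^b(1-e^{v-b})_+^2 .$$
For $0\le w\le b$, define the unimodal measure
$$L_{b,w}=e^wL_{b-w}+e^{-b}(e^{2w}-1)\delta_0.$$
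It gives $\cosh h$ the same integral as $L_b$ does, and $H_{L_{b,w}}(v)=H_{L_b}(v+w)$. Differentiating $H_{L_b}$, we obtain
$$0\le g_{L_{b,w}}(v)-g_{L_b}(v)\le2(e^w-1)\min\{1,b\}\,\mathbf 1\{v<b\}. \tag{12}$$

Now $\mu=a^{-1}e^{-a^2/2}\int_0^\infty\beta\phi(\beta)L_{a\beta}\,d\beta$. Let $w(\beta)=0$ for $\beta<y_0$ and $w(\beta)=\min\{\beta,2\beta^2/r\}$ otherwise. Define a unimodal channel by
$$\tilde\mu=a^{-1}e^{-a^2/2}\int_0^\infty\beta\phi(\beta)L_{a\beta,\,aw(\beta)}\,d\beta,$$
and write $\tilde g=g_{\tilde\mu}$. By (12), $\tilde g\ge g$. We claim that
$$\tilde g(ay)\ge g_Q(ay)\quad\text{for }y\ge y_0. \tag{13}$$
Only $\beta>y$ contributes to $H_{\tilde\mu}(ay)$. If $y\ge r$, all such $\beta$ have $w(\beta)=\beta$, and so $\tilde g(ay)=e^{-ay}\ge g_Q(ay)$.

Otherwise, the threshold $t=r/\lfloor r/y\rfloor$ satisfies $0\le t-y\le2y^2/r$. Each $\beta>y$ has $w(\beta)\ge t-y$ or $w(\beta)=\beta$. Hence, using (2) in the last step,
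$$H_{\tilde\mu}(ay)\le H_\mu(at)\le P_+((t,\infty))-e^{2ay}P_-((t,\infty))\le1-e^{ay}g_Q(ay).$$
This proves (13).

For $\beta\ge1$ we have
$$e^{aw(\beta)}-1\le\frac{2a\beta^2}re^{2\theta\beta^2},\qquad\min\{1,a\beta\}\le\frac{2a\beta}{1+a},\qquad\min\{b,\beta\}\le3\beta\Psi(b).$$
So (12) gives
$$\int_0^{ab}(\tilde g-g)\le\frac{a^2}{r^2}e^{-a^2/2}\Psi(b)\cdot\frac{24}\theta\int_{y_0}^\infty\beta^5e^{2\theta\beta^2}\phi(\beta)\,d\beta=o(1)\,\frac{a^2}{r^2}e^{-a^2/2}\Psi(b), \tag{14}$$
because the integral over $\beta$ is $O(y_0^4\theta^{3/2})$.

*Step 3: the center.* Let $\eta=1+\epsilon/2$ for the first assertion of the lemma, and $\eta=3+\epsilon/2$ for the second. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$f(y)=\phi(y)\Delta(y)^2\chi(|y|-y_0),\qquad\psi(v)=\frac{\eta a^2}{12r^2}\,\frac{e^{-a^2/2}}a\,f(v/a),$$
and define $\mu_U=\tilde\mu+\frac12(\psi-\psi'')$. Integration by parts shows that $\int\cosh h\,d\mu_U=1$ and $g_U=\tilde g+\psi$.

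We check that $\mu_U$ is nonnegative and unimodal. Regard densities as functions of $y=h/a>0$, in units of $e^{-a^2/2}/a$. On $(0,y_0+1]$, the density of $\tilde\mu$ decreases at rate at least $y\phi(y)/2$. Below $y_0$ this decrease comes from the unchanged terms $\beta<y_0$. On $[y_0,y_0+1]$ it comes from the terms $\beta\in[y_0,y_0+2]$, for which $\beta-w(\beta)$ has slope in $(0,1]$ and $w(\beta)=o(1/y_0)$.

The added density is $\eta(a^2f-f'')/(24r^2)$. It vanishes beyond $y_0+1$, and on $(0,y_0+1]$ its derivative is
$$O\big(\theta^2(1+y^2)e^{y^2/3}\big)\,y\phi(y)=O\big(\theta y_0^2e^{y_0}\big)\,y\phi(y)=o(1)\,y\phi(y).$$
Thus $U$ is a unimodal channel for large $r$.

*Step 4: the comparisons.* By (13), $g_U\ge g_Q$ outside $[-ay_0,ay_0]$. For a central cell $J$, we have $g_U-g_Q\ge\psi-e_J$ on $aJ$.

By (10), $\int_{aJ}\psi\ge(\eta-o(1))\int e_J$. Every translate of $\operatorname{sech}^3$ varies on $aJ$ by a factor of at most $e^{3a|J|}=1+o(1)$. As $\eta>1$, convolution with $\operatorname{sech}^3$ gives $k_Q\le k_U$. If $\eta>3$, then (11) gives $g_Q\le g_U$.

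Since $\Delta$ increases on $[0,\infty)$, we have $\int_0^bf\le\Psi(b)\int_{\mathbb R}\phi\Delta^2$. Together with (14), this yields
$$\int_0^{ab}(g_U-g)\le(\eta\kappa_0+o(1))\frac{a^2}{r^2}e^{-a^2/2}\Psi(b).$$
By (3), condition (6) holds for $U$ and $G_s$. Lemmas 1 and 3 complete the proof. ∎

### C. A Quantizer for SNR of Order at Least $r^2$

In this range the likelihood ratio is no longer nearly constant on a cell. We first draw the atoms together using Lemma 2, and then spread each over an interval. The cost is measured by the increasing function
$$F_\lambda(z)=\frac{\sinh z}z\cdot\frac{\lambda z}{\operatorname{gd}(\lambda z)},\qquad\text{where }\operatorname{gd}z=\int_0^z\operatorname{sech}t\,dt.$$
The next lemma selects the parameters.

**Lemma 5.** *For each $u>0$ there are $A>0$, $B\in(0,\frac12)$ and $\lambda\in(0,1)$ with $4AB=u$, and a finite sum $R(y)=\sum_i\omega_i\tau_i\phi(\tau_iy)$ with $\omega_i>0$ and $0<\tau_i\le3/A$, such that for all $y$ and all $b>0$,*
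$$\phi(y)F_\lambda(A+By^2)\le R(y),\qquad\int_0^bR\le e^{u/2}\Psi(\lambda b). \tag{15}$$
*If $u$ is bounded away from zero, so are $B$ and $1-\lambda$.*

*Proof.* First let $u\ge2.8$. Write $u=2(A-1/A)$, so that $A\ge1.9$. Take
$$\lambda=1/A,\qquad B=\tfrac12(1-\lambda^2),\qquad R(y)=e^{u/2}\lambda\phi(\lambda y).$$
Since $2\operatorname{gd}1>1.73>e^{1/1.9}$, we have $F_\lambda(z)\le\lambda e^{z-1/A}$ for $z\ge A$. This gives (15).

Now let $u<2.8$. Write $u=2t\tanh t$ with $t>0$, and let $c=\cosh t$. Then $1<c<\frac52$. Take
$$A=t,\qquad B=\tfrac12\tanh t,\qquad\lambda=1/c,\qquad\gamma=\tfrac13(1+\lambda^2),$$
$$R(y)=\phi(y)\big[1-\gamma+\gamma\cosh(A+By^2)\big].$$
This has the required form, with $\tau_i\in\{1,\sqrt{1\pm2B}\}$.

With $q=\cosh z-1$, the arithmetic–geometric mean inequality gives
$$\frac d{dz}\frac{\sinh z}{1+\gamma q}=\frac{1+(1-\gamma)q}{(1+\gamma q)^2}\le\frac1{1+\lambda^2q}\le\operatorname{sech}(\lambda z).$$
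Integrating yields $F_\lambda(z)\le1+\gamma q$, which is the first part of (15).

For the second part, a Gaussian integration gives
$$\sum_i\omega_i=1+\gamma\Big[(2c-1)\sqrt{\tfrac{c(c+1)}2}-1\Big]\le1+\frac{\gamma(c-1)(6c+5)}4\le2c-1.$$
Here we used $\sqrt{c(c+1)/2}\le(3c+1)/4$ and $(1+c^{-2})(6c+5)\le24$. The latter holds at $c=1$ and $c=\frac52$, and hence between them by convexity. Since $\gamma c\le1$, we also have
$$\sum_i\omega_i\tau_i=1+\gamma(c-1)\le\lambda(2c-1).$$
Furthermore, $2c-1\le e^{u/2}$. Indeed, $t\tanh t-\ln(2c-1)$ vanishes at $t=0$ and has derivative $t/c^2-\sinh t/(c(2c-1))$. This is nonnegative because
$$\frac{\sinh t}t\le\frac{2+c}3\le\frac{2c-1}c\qquad\text{for }1\le c\le3.$$
Concavity of $\Psi$ and $\Psi(0)=0$ now give $\sum_i\omega_i\Psi(\tau_ib)\le e^{u/2}\Psi(\lambda b)$. ∎

**Lemma 6.** *Fix $\epsilon,u_0>0$, and suppose that $u:=\pi^2a^2/r^2\ge u_0$. There are quantizations $Q$ of $G_{a^2}$ with at most $(1+o(1))r$ thresholds such that, for large $r$, (1) holds whenever*
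$$0<s\le a^2-(1+\epsilon)u.$$
*If $0<s\le a^2-(1+\epsilon)u-2\ln2$, then (1) holds with factor $1$.*

*Proof.* Note that $a\to\infty$. Take $A,B,\lambda,R$ from Lemma 5, and put
$$z(y)=A+B\min\{y^2,a^2/\sqrt r\},\qquad T=\frac{2a}{\sqrt{1-\lambda}},\qquad\xi=\frac{\max z}{a^2}.$$
Since $A=u/(4B)=O(a^2/r^2)$, we have $\xi\to0$.

*Step 1: the thresholds.* Starting at zero, lay down consecutive cells $J=[y-w,y+w]$ with
$$w(a+y)=z(y),$$
until $T$ is passed. Each cell exists by the intermediate value theorem. Reflect these cells about zero.

We have $w\le z(y)/a=o(a)$ and $|z'|\le ar^{-1/4}$. So on each positive cell, $z(t)$ and $a+t$ are constant up to a factor $1+o(1)$. The number of thresholds is therefore at most
$$3+(1+o(1))\int_0^T\frac{a+t}{z(t)}\,dt\le(1+o(1))\frac{\pi a}{2\sqrt{AB}}+O(\sqrt r)=(1+o(1))r,$$
where the integral was split at $t=ar^{-1/4}$.

*Step 2: a unimodal majorant.* For a bounded cell with midpoint $y$ and half-width $w$,
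$$P_\pm(J)=e^{-a^2/2}\phi(y)e^{\pm ay}\int_{-w}^we^{(\pm a-y)t-t^2/2}\,dt\le m_Je^{\pm ay},$$
where $m_J=2we^{-a^2/2}\phi(y)\sinh z(y)/z(y)$.

By (5), the probabilities of this cell on $Q_\lambda$ are at most $m_Je^{\pm\lambda ay}$. Those of each unbounded cell are at most $e^{-(1-\lambda)T^2/4}=e^{-a^2}$. By (2), $k_{Q_\lambda}$ and $g_{Q_\lambda}$ are bounded by the corresponding functions of the measure with atoms $m_J$ at $\lambda ay$ and $2e^{-a^2}$ at zero.

The inequalities $\operatorname{sech}(v+t)+\operatorname{sech}(v-t)\ge2\operatorname{sech}v\operatorname{sech}t$ and $e^{-|t|}\ge\frac12\operatorname{sech}t$ give
$$\int_{-d}^d\operatorname{sech}(v+t)\,dt\ge2\operatorname{gd}(d)\operatorname{sech}v,\qquad\int_{-d}^de^{-|v+t|}\,dt\ge\operatorname{gd}(d)\,e^{-|v|}. \tag{16}$$
Accordingly, replace the atom $m_J$ by the constant density $m_J/(2\operatorname{gd}(\lambda aw))$ on $\lambda aJ$. Since $aw\le z(y)$, this density is at most
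$$\frac{e^{-a^2/2}}{\lambda a}\,\phi(y)F_\lambda(z(y)).$$
Replace the atom at zero by the density $2e^{-a^2}$ on $[-1,1]$.

Now $w\le A/a+r^{-1/4}|y|$, $w\le\xi a$ and $F_\lambda(z)\le e^{2z}$. By (15), the resulting density at $h=\lambda at$ is thus at most
$$\mu_U(h):=\frac{e^{-a^2/2}}{\lambda a}\min\Big\{R\Big(\frac{(|t|-A/a)_+}{1+r^{-1/4}}\Big),\ e^{2\xi a^2}\phi\big((|t|-\xi a)_+\big)\Big\}+2e^{-a^2}\mathbf1\{|h|\le1\}.$$
This is a unimodal density. The second entry of the minimum shows that
$$\int\cosh h\,d\mu_U\le e^{-(1-\lambda^2)a^2/2+o(a^2)}+5e^{-a^2}\to0.$$
So for large $r$, the measures $\mu_U$ and $2\mu_U$ define unimodal channels $U$ and $U'$. By (16),
$$k_{Q_\lambda}\le k_U,\qquad g_{Q_\lambda}\le g_{U'}. \tag{17}$$

*Step 3: comparison with $G_s$.* For each term of $R$, the ratio
$$\phi\Big(\frac{\tau_i(t-A/a)_+}{1+r^{-1/4}}\Big)\Big/\phi(\tau_it)$$
is nondecreasing in $t\ge0$. So the ratio of the integrals of numerator and denominator over $[0,b]$ is largest at $b=\infty$. There it equals $1+r^{-1/4}+2\phi(0)\tau_iA/a=1+o(1)$.

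Using (15) and $\min\{1,\lambda ab\}\le3a\Psi(\lambda b)$, we obtain
$$\mu_U([0,\lambda ab])\le(1+o(1))\,e^{-(a^2-u)/2}\Psi(\lambda b).$$
On the other hand, $\mu_s([0,\lambda ab])\ge e^{-s/2}\Psi(\lambda b)$. Since $u\ge u_0$, Lemma 3 applies to $U$ and $G_s$ under the first hypothesis on $s$. With Lemma 2, Lemma 1 and (17), this gives
$$P_e(\mathcal C,Q)\le P_e(\mathcal C,Q_\lambda)\le2P_e(\mathcal C,U)\le2P_e(\mathcal C,G_s).$$
Under the second hypothesis the same chain holds with $U'$ and without the factor $2$. ∎

### D. Proof of Theorem 1

Section IV-A gives the lower bounds in both limits, and hence the lower bound on the supremum.

For the upper bounds, put $a^2=(1+\kappa/r^2)s$. Apply Lemma 4 or Lemma 6 with $\lfloor(1-\epsilon)r\rfloor$ in place of $r$, where $\epsilon$ is small. For large $r$, at most $r$ thresholds are used. We obtain $\Lambda_r(s)\le1+\kappa/r^2$ for all large $r$ in two cases: when $s/r^2\to0$ and $\kappa>\kappa_0$, and when $s/r^2$ is bounded away from zero and $\kappa>\pi^2$.

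Every sequence $s_r$ has a subsequence of one of these two kinds, and $\kappa_0<\pi^2$. This bounds the supremum. ∎

*Remark 1.* The lower bounds use only error exponents. Theorem 1 is therefore unchanged if the factor $2$ in (1) is replaced by any larger constant.

*Remark 2.* On a symmetric channel, the exponent of repetition codes and the cutoff rate determine each other. In both limits of Theorem 1, the worst-case loss over linear codes thus agrees, to leading order, with the least SNR loss in cutoff rate. This gives the criterion of [3], [4] a minimax meaning.

## V. A Bound Without the Factor Two

**Theorem 2 (No increase in error probability).** *There is an absolute constant $c_0$ such that, for all $r\ge1$ and $s>0$,*
$$\Lambda_r^*(s)\le\min\{6,\ 1+c_0/r^2\}.$$

*Proof.* Let $Q$ quantize $G_{a^2}$ at zero. Let $p$ be its crossover probability and $\ell=\frac12\ln\frac{1-p}p$. Define a unimodal channel by $\mu_U=L_\ell/(2\sinh\ell)$. Both $g_Q$ and $g_U$ equal $e^{-v}$ for $v\ge\ell$. On $[0,\ell]$ the first increases and the second decreases. Hence $g_Q\le g_U$.

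Define $s'$ by $e^{-s'/2}=\ell/\sinh\ell$. The signed density $\mu_{s'}-\mu_U$ integrates both $1$ and $\cosh h$ to zero. On $(0,\infty)$ it is negative on a single interval and nonnegative elsewhere.

By (8), $\Gamma_b$ is a convex function of $\cosh h$. Subtract from it the affine function of $\cosh h$ that agrees with it at the endpoints of that interval. The difference has a nonnegative product with $\mu_{s'}-\mu_U$. So (6) holds for $U$ and $G_{s'}$.

Lazarević's inequality $(\sinh\ell/\ell)^3\ge\cosh\ell$ [16] gives
$$e^{3s'/2}\ge\cosh\ell=(4p(1-p))^{-1/2}\ge e^{a^2/4}.$$
The last step holds because $4p(1-p)$ is the Gaussian measure outside the square $[-a,a]^2$, which contains the disk of radius $a$. Thus $s'\ge a^2/6$, and Lemmas 1 and 3 give $\Lambda_r^*(s)\le6$.

If $r^2(\Lambda_r^*(s)-1)$ were unbounded, it would therefore tend to infinity along a sequence with $r\to\infty$. Along a subsequence, $s/r^2$ tends to zero or is bounded away from zero. The second assertions of Lemmas 4 and 6, applied as in Section IV-D, exclude both cases. In the latter case we use $2\ln2=O(u)$. ∎

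## VI. Nonlinear Codes

Let $\Lambda_r^{\rm all}(s)$ be the loss obtained by requiring (1) for all binary codes.

**Theorem 3 (Necessity of linearity).** *For all $r\ge1$ and $s>0$,*
$$\sqrt{\Lambda_r^{\rm all}(s)}\ge\Big(1+\frac1r\Big)\Big(1-\frac3{\sqrt s}\Big).$$
*In particular, $\sup_s\Lambda_r^{\rm all}(s)\ge(1+1/r)^2$.*

*Proof.* The bound is trivial unless $\sqrt s\ge(r+1)/2$. Let $Q$ be a quantization of $G_{a^2}$, with $a^2\ge s$ and at most $r$ thresholds, that satisfies (1) for all codes.

Some cell $J$ contains an interval $(t_1,t_2)\subseteq[-a,a]$ of length $2a/(r+1)\ge1$. Write $P_\pm(J)=e^{-\alpha_\pm^2/2}$ with $\alpha_\pm\ge0$. From $P_+(J)\ge\phi(a-t_2+1)$ and $P_-(J)\ge\phi(a+t_1+1)$ we get
$$\alpha_++\alpha_-\le\frac{2ar}{r+1}+6.$$
It remains to show that $\alpha_++\alpha_-\ge2\sqrt s$.

Suppose otherwise. Exchanging the inputs if necessary, assume $\alpha_+\le\alpha_-$, and choose $\gamma$ with
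$$\max\{\alpha_-,\sqrt s\}<\gamma<2\sqrt s-\alpha_+.$$
Consider $M=\lceil e^{d\gamma^2/2}\rceil$ codewords, each made of $M$ blocks of length $d$. The $i$th word equals $+1$ on block $i$ and $-1$ elsewhere.

On $Q$, all outputs of the transmitted $+1$ block fall in $J$ with probability $e^{-d\alpha_+^2/2}$. Independently, the same happens in some other block with probability tending to one as $d\to\infty$. The corresponding words then have equal likelihoods, so
$$P_e(\mathcal C,Q)\ge\big(\tfrac12-o(1)\big)e^{-d\alpha_+^2/2}.$$

On $G_s$, this is orthogonal signaling [17, Ch. 8]. After shifting and scaling, the block sums are independent normal variables of unit variance. The correct one has mean $2\sqrt{sd}$ and the others have mean zero. Splitting according to whether the correct sum exceeds $\gamma\sqrt d$, and using $\gamma>\sqrt s$,
$$P_e(\mathcal C,G_s)\le e^{-d(2\sqrt s-\gamma)^2/2}+e^{d\gamma^2/2}\int_{\gamma\sqrt d}^\infty e^{-t^2/2}\phi(t-2\sqrt{sd})\,dt\le2e^{-d(2\sqrt s-\gamma)^2/2}.$$
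Since $2\sqrt s-\gamma>\alpha_+$, this contradicts (1) for large $d$. ∎

## VII. Discussion

With suitable thresholds, the ML error curve of any binary linear code under $r$ reads lies between its unquantized curve and a translate of that curve by $O(r^{-2})$ dB. Any upper bound for the unquantized Gaussian channel, such as the tangential sphere bound of [2], therefore transfers to these quantizers without an enumeration of types. At a fixed SNR, the central thresholds of Lemma 4 are quantiles of a normal law centered at the decision boundary, with three times the noise variance.

The constants in Theorem 1 are asymptotic in $r$, and the proof of Theorem 2 does not give a numerical value of $c_0$. The exact loss for small $r$, the sharp constant when $s$ is proportional to $r^2$, and the sharp constants for $\Lambda_r^*$ at a fixed SNR and at the worst SNR are not determined here. The results do not cover iterative decoders.
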